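# How Many Directions Does Gaussian Sketching Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sketching with a fresh Gaussian vector at every step minimizes an $M$-smooth, $\mu$-strongly convex function on $\mathbb R^d$ with $O(\mathrm{tr}(M)/\mu)$ sketches per digit of accuracy. We ask how much of this rate survives when $d+p$ directions, $1\le p\le d$, are chosen once and reused in a fixed cyclic order. Up to logarithmic factors, the optimal worst-case complexity for descent steps and small $\mu$ is

$$\frac1\mu\min\Big\{dL,\ \frac dp\,\mathrm{tr}(M)\Big\},\qquad L=\lambda_{\max}(M).$$

The upper and lower bounds match for every spectrum of $M$. The optimum is attained by a random basis interleaved with $p$ long Gaussian vectors that span only about $p/2$ dimensions. This design is biased, and the bias is necessary. For unbiased sets of directions, the factor $d/p$ becomes $(d/p)^{3/2}$, and this exponent is also sharp.

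## 1. Introduction

Gradient sketching replaces the gradient of a high-dimensional objective by a few directional derivatives. We consider

$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$

where $f$ is $\mu$-strongly convex and smooth with respect to a matrix $M\succ0$.

Wang et al. (2024) replaced the coordinate vectors of SEGA (Hanzely et al., 2018) by Gaussian vectors. On (1), their method GSGD has complexity $O(\frac{\mathrm{tr}(M)}{\mu}\log\frac1\varepsilon)$, against $O(\frac{dL}{\mu}\log\frac1\varepsilon)$ for uniformly sampled coordinates with a common step size. Gaussian sketching thus gives the benefit of importance sampling without access to the diagonal of $M$.

These two methods lie at opposite extremes. One uses $d$ directions forever, and the other never uses a direction twice. This suggests a question: *if we do no sampling at all, and cycle through $d+p$ directions chosen without knowing the eigenvectors of $M$, how much is each of the $p$ surplus directions worth?* We answer it up to logarithmic factors.

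### 1.1. Literature Review

The trace rate for coordinate descent with importance sampling is due to Leventhal & Lewis (2010) and Nesterov (2012). Trace bounds for Gaussian and other oblivious sketches appear in Gower & Richtárik (2015), Yue et al. (2023), Wang et al. (2024) and Ye et al. (2025). All use new randomness at every iteration. Qin et al. (2024) keep a finite pool of Gaussian seeds to save communication, but still sample from it.

Less is available for a fixed order. Beck & Tetruashvili (2013) gave global rates for cyclic coordinate descent. For quadratics, triangular truncation estimates give $dL/\mu$ up to logarithms (Sun & Hong, 2015; see also Oswald & Zhou, 2017). Sun & Ye (2021) showed that cyclic exact line search can be $d^2$ times slower than its randomized version. Reshuffling in every epoch repairs their example (Lee & Wright, 2019). These works use a basis, which is the case $p=0$.

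Adding directions is an old idea. Griebel (1994) interprets multigrid as Gauss–Seidel on a redundant system. Kovalev et al. (2018) add eigenvectors to randomized coordinate descent. In both cases the extra directions are adapted to the problem, whereas ours are not.

Peng et al. (2026) prove that deterministic methods, including methods with fixed seeds, cannot fully exploit a small curvature trace on nonconvex problems. Their curvature matrix is chosen after the directions. Here $M$ is fixed first, although the convex function $f$ may be chosen afterwards.

Our contributions are as follows.

- We construct $d+p$ directions with cyclic complexity $\tilde O(\min\{dL,(d/p)\mathrm{tr}(M)\}/\mu)$. To our knowledge, a sublinear surplus of oblivious directions was not known to improve on $dL/\mu$ in a fixed order.
- We prove a matching lower bound for every spectrum, every oblivious choice of directions and all descent step sizes.
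- For unbiased directions, we prove matching bounds with $(d/p)^{3/2}$ in place of $d/p$. Unbiasedness can therefore cost a factor $d^{1/3}$, up to logarithms.

## 2. Notation and Assumptions

The eigenvalues of $M$ are $L=\lambda_1\ge\dots\ge\lambda_d>0$. We write $\tau=\mathrm{tr}(M)$ and $\|x\|_M^2=x^\top Mx$. The letters $c,C$ denote positive absolute constants that may change between lines, while $C_0,C_1$ are fixed, sufficiently large absolute constants. Throughout, $d\ge2$ and

$$1\le p\le d,\qquad N=d+p,\qquad\gamma=p/N,\qquad \Gamma_\alpha=\min\{NL,\ \gamma^{-\alpha}\tau\}.$$

**Assumption 2.1.** The function $f$ is differentiable, and for all $x,y$,

$$\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|_M^2 .$$

We denote this class by $\mathcal F(M,\mu)$ and the minimum value by $f^*$. Its members satisfy the standard cocoercivity inequality

$$\|\nabla f(x)-\nabla f(y)\|_{M^{-1}}^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag2$$

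A *pool* is a matrix $U=[u_0,\dots,u_{N-1}]\in\mathbb R^{d\times N}$. We write $U_I$ for its columns indexed by $I$, and $Q$ for the orthogonal projector onto $\ker U$. The pool is *isotropic* if $UU^\top=NI$. This means that the sketched gradient $u_ju_j^\top\nabla f(x)$ is unbiased when averaged over $j$.

## 3. The Recycled Sketching Algorithm

### 3.1. Algorithm Description

Problem (1) has no regularizer, so we omit the control variate of GSGD.

> **Algorithm 1: Recycled sketched gradient descent**
>
> **Input:** $x_0$, a pool $U$, a step size $\eta>0$.
>
> **For** $k=0,1,\dots$: set $j=k\bmod N$ and $x_{k+1}=x_k-\eta\,u_ju_j^\top\nabla f(x_k)$.

A *sweep* consists of $N$ steps. The lengths of the $u_j$ are arbitrary, so each direction effectively has its own step size. We use two random pools, each drawn once.

**Two-scale pool.** Call position $j$ a *probe* if $\lfloor\gamma(j+1)\rfloor>\lfloor\gamma j\rfloor$. There are $p$ probes, and any interval $I$ contains $\gamma|I|\pm1$ of them. Fill the other $d$ positions with $\sqrt N$ times a uniformly random orthonormal basis. Let $m=\lfloor p/2\rfloor$, and let $H\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/m)$ entries. At each probe put

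$$u_j=\gamma^{-1/2}H\xi_j,\qquad \xi_j\sim\mathcal N(0,I_m)\ \text{ independent}.$$

**Whitened pool.** Put $U=\sqrt N(GG^\top)^{-1/2}G$, with $G\in\mathbb R^{d\times N}$ standard Gaussian. This pool is isotropic, and $U/\sqrt N$ is distributed as the first $d$ rows of a Haar orthogonal matrix.

### 3.2. Gradient Path View

A *path* is a sequence $y=(y_0,\dots,y_{N-1})$ in $\mathbb R^d$, with norm $\|y\|^2=\sum_j\|y_j\|^2$. Its *readings* are $\mathcal Uy=(u_j^\top y_j)_j\in\mathbb R^N$. A sweep makes progress when the gradient path has large readings.

Here is the intuition for the two-scale pool. For a basis, every sequence of readings is produced by some constant path. A slow drift of the gradient can then be masked by a constant offset, and the method stalls. The probes span only half as many dimensions as their number, so an offset cannot mask the drift from them. The probes control the drift, and the basis controls the offset.

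To make this precise we use a dyadic decomposition, as in the classical triangular truncation bound. Work in an eigenbasis of $M$, which does not change the law of either pool. Let $n=\lceil\log_2N\rceil$ and $b_\ell=N2^{-\ell}$ for $0\le\ell\le n$. The *blocks of level $\ell$* are the nonempty level sets of $j\mapsto\lfloor j/b_\ell\rfloor$. Their sizes lie in $[b_\ell/2,2b_\ell]$. Each block has at most two children, and the blocks of level $n$ are singletons.

Given $R>0$, call coordinate $i$ *resolved* at level $\ell\ge1$ if $\lambda_ib_\ell>R$. Let $1,\dots,r_0$ be the coordinates resolved at level $1$, and let $\ell_1\ge\dots\ge\ell_{r_0}$ be the last levels at which they are resolved. We use three spaces of paths.

- $\mathcal S_0$ consists of the paths whose coordinate $i\le r_0$ is constant on each block of level $\ell_i$, and whose other coordinates vanish.
- $\mathcal S$ is the sum of $\mathcal S_0$ and the constant paths.
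- $\mathcal Y_\ell$ consists of the paths that equal a vector $z_I$ on each block $I$ of level $\ell$, where $z_I$ vanishes on the coordinates resolved at that level. For these we put $[y]^2=\sum_I\|z_I\|^2_{M^{-1}}$.

The trace enters through a count of degrees of freedom:

$$\sum_{i\le r_0}1/b_{\ell_i}\le\tau/R,\qquad r_0\le\dim\mathcal S_0\le N\tau/R.\tag3$$

We call a pool *$(R,\kappa)$-good* if there is a norm $|\cdot|_*\le\kappa\|\cdot\|$ on $\mathbb R^N$ such that:

- **(H1)** $\|U_I^\top z\|^2\le C(b_\ell\|z\|^2+R\|z\|_{M^{-1}}^2)$ for all $z$ and all blocks $I$ of every level $\ell$;
- **(H2)** $\|s\|\le C|\mathcal Us|_*$ for all $s\in\mathcal S$;
- **(H3)** $|\mathcal Uy|_*\le C\sqrt R\,[y]$ for all $\ell\geq 1$ and $y\in\mathcal Y_\ell$.

Vectors supported on unresolved coordinates satisfy $b_\ell\|z\|^2\le R\|z\|^2_{M^{-1}}$. Hence $\|y\|^2\le2R[y]^2$ on $\mathcal Y_\ell$, and (H1) implies (H3) for the Euclidean norm.

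## 4. Main Theoretical Results

We begin with the upper bounds, which rest on two lemmas. The first is deterministic.

**Lemma 4.1.** *Let the pool be $(R,\kappa)$-good and $f\in\mathcal F(M,\mu)$. Let $g_j=\nabla f(x_j)$ be the gradient path of a sweep, and let $a=\mathcal Ug$. Then*

$$\|g\|\le C(\kappa+\eta R\log^2N)\,\|a\|.$$

**Lemma 4.2.** *Let $p\ge C_0\log N$ and $R=C_0\gamma^{-1}\tau\log N$. With probability at least $1-C/N$:*

1. *the two-scale pool is $(R,1)$-good and satisfies $\max_ju_j^\top Mu_j\le CR$;*
2. *the whitened pool is $(R,2\gamma^{-1/2})$-good and satisfies $\max_ju_j^\top Mu_j\le C\gamma R$.*

Together they give the following theorem.

**Theorem 4.3.** *Fix $M$ and choose a row of the table, where $c_1$ is a small absolute constant. In rows (b) and (c), assume $p\ge C_0\log N$.*

| | Pool | $\eta$ | $\Theta$ |
|---|---|---|---|
| (a) | any isotropic pool | $c_1/(NL\log^2N)$ | $NL\log^2N$ |
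| (b) | two-scale | $c_1\gamma/(\tau\log^3N)$ | $\gamma^{-1}\tau\log^3N$ |
| (c) | whitened | $c_1\sqrt\gamma/(\tau\log^3N)$ | $\gamma^{-3/2}\tau\log^3N$ |

*With probability at least $1-C/N$ (always, in row (a)), we have $\eta\max_ju_j^\top Mu_j\le1$ and, simultaneously for all $\mu$, all $f\in\mathcal F(M,\mu)$ and all $x_0$,*

$$f(x_N)-f^*\le\Big(1+\frac{c\mu N}{\Theta}\Big)^{-1}\big(f(x_0)-f^*\big).$$

**Corollary 4.4.** *Let $\varepsilon\le1/2$. For every $1\le p\le d$, there are a random pool and a step size, chosen from $d,p,L,\tau$ alone, that with probability at least $1-C/N$ reach relative error $\varepsilon$ on all of $\mathcal F(M,\mu)$ within*

$$O\Big(\frac{\Gamma_1\log^3N}{\mu}\log\frac1\varepsilon\Big)$$

*sketches. The whitened pool achieves the same bound with $\Gamma_{3/2}$ in place of $\Gamma_1$.*

We turn to lower bounds. Put $B=\sqrt\eta\,U$. We call $B$ a *descent pool* for $M$ if $\eta u_j^\top Mu_j\le2$ for all $j$. This says that no step can increase a function in the class.

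For $f(x)=\frac12x^\top Ax$, the numbers $a_j=\sqrt\eta\,u_j^\top Ax_j$ solve $T(A)a=B^\top Ax_0$. Here $T(A)$ is the identity plus the strictly lower triangular part of $B^\top AB$. Since $x_N=x_0-Ba$, a sweep is the linear map $I-P(A)A$, where $P(A)=BT(A)^{-1}B^\top$. With $\rho$ denoting spectral radius, define the worst-case speed

$$\nu=\limsup_{\mu\downarrow0}\ \frac1\mu\ \inf_{\mu I\preceq A\preceq M}\big(1-\rho(I-P(A)A)\big).$$

If $B$ has rank below $d$, then $\nu\le0$ and the method does not converge. We therefore assume rank $d$, so that $Q$ has rank $p$. Taking $A=\mu I$ and using $\mathrm{tr}(B^\top MB)\le2N$ gives, for a descent pool,

$$\nu\le\lambda_{\min}(BB^\top)\le2N/\tau.\tag4$$

The next lemma turns a complex test vector into a slow quadratic. The one after it supplies test vectors.

**Lemma 4.5.** *Let $B$ be a descent pool and $0\preceq A_0\preceq M/2$. Suppose that $a\in\mathbb C^N$ and $\delta=Ba$ satisfy*

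$$QT(A_0)a=0,\qquad A_0\delta=0,\qquad \iota:=|\mathrm{Im}\,a^*T(A_0)a|>0 .$$

*Then $\nu\le\min\{\|\delta\|^2/\iota,\ 2\|a\|^2\|\delta\|^2/\iota^2\}$.*

**Lemma 4.6.** *Let $A_0=\lambda VV^\top$ with $\lambda>0$ and $V$ real, and let $\zeta=e^{2\pi\mathrm i/3}$. Let $a_{w,t}\in\mathbb R^N$, for $1\le w\le q$ and $t\in\{0,1,2\}$, be supported on disjoint intervals that occur in the lexicographic order of $(w,t)$. Suppose that $V^\top Ba_{w,t}=z_w$ for each $t$. Then $a=\sum_{w,t}\zeta^ta_{w,t}$ satisfies*

$$A_0Ba=0,\qquad|\mathrm{Im}\,a^*T(A_0)a|=\tfrac{\sqrt3}2\lambda\sum_w\|z_w\|^2 .$$

In the remaining statements, $d$ exceeds an absolute constant. The eigenvalues of $M$ and the matrix $B$ are fixed, and $B$ may depend on those eigenvalues. The eigenbasis of $M$ is uniformly random. By averaging, any random design fails with the stated probability on some fixed orientation of $M$.

**Theorem 4.7 (all pools).** *For every spectrum and every $B$, the following holds with probability at least $3/4$: if $B$ is a descent pool for $M$, then*

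$$\nu\le C\max\Big\{\frac1L,\ \frac{p\log^2d}{\tau}\Big\}.$$

**Theorem 4.8 (isotropic pools).** *Let $p\le d/(C_1\log d)$ and $1\le r\le d$. For every isotropic pool and every $\eta$, the following holds with probability at least $3/4$: if $B$ is a descent pool for $M$, then*

$$\nu\le\frac C{\lambda_r}\max\Big\{1,\ \frac{p^{3/2}}{r\sqrt d}\Big\}.$$

**Corollary 4.9.** *Let $1\le p\le d$ and $\varepsilon\le 1/2$. With probability at least $3/4$, if $B$ is a descent pool, then for all sufficiently small $\mu$ Algorithm 1 needs*

$$\Omega\Big(\frac{\Gamma_1}{\mu\log^2d}\log\frac1\varepsilon\Big)$$

*sketches in the worst case over $\mathcal F(M,\mu)$. If the pool is isotropic, and $\lambda_r=L$ and $\tau\le2rL$ for some $r$, then $\Gamma_1$ can be replaced by $\Gamma_{3/2}$.*

*Remark 4.10.* Corollaries 4.4 and 4.9 match up to logarithms. For general pools they match for every spectrum. For isotropic pools they match in the worst case at every effective rank $r=\tau/L$. Surplus directions start to help at $p\approx r$ in general, but for isotropic pools on such spectra only at $p\approx r^{2/3}d^{1/3}$.

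Suppose that $M$ has one dominant eigenvalue, as in the second test matrix of Wang et al. (2024). The complexities, in units of $L/\mu$ and without logarithms, are then:

| Surplus $p$ | $1$ | $d^{1/3}$ | $d^{1/2}$ | $d^{2/3}$ | $d$ |
|---|---|---|---|---|---|
| Best pool | $d$ | $d^{2/3}$ | $d^{1/2}$ | $d^{1/3}$ | $1$ |
| Best isotropic pool | $d$ | $d$ | $d^{3/4}$ | $d^{1/2}$ | $1$ |

The slow quadratics above depend on the pool. The factor $d/p$ is also necessary for an objective that does not.

**Proposition 4.11.** *Let $r\le p\le d/(C_1\log d)$, let $V$ contain the top $r$ eigenvectors of $M$, and let $f(x)=\frac{\lambda_r}4\|V^\top x\|^2+\frac\mu2\|x\|^2$. With probability at least $3/4$, if $B$ is a descent pool and $\mu$ is sufficiently small, then some $x_0\ne0$ satisfies $f(x_k)\ge f(x_0)/4$ for all $k\le c\,(N/p)\,r\lambda_r/\mu$.*

## 5. Conclusion and Future Work

With $p$ surplus directions, cyclic sketching can replace $L$ by $\min\{L,\mathrm{tr}(M)/p\}$, and up to logarithms it cannot do better. Reaching this rate requires a biased pool.

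Our results are theoretical, and we report no experiments. The logarithmic factors are not optimized. The lower bounds concern Algorithm 1 with fixed descent steps, so they do not cover momentum or line search. It would also be interesting to know whether the exponent $3/2$ persists when the objective is fixed before the pool is drawn.

## A. Several Useful Lemmas

The first lemma is standard.

**Lemma A.1.** *Let $G\in\mathbb R^{D\times r}$ be standard Gaussian, or $\sqrt D$ times a uniformly random matrix with orthonormal columns. For fixed $K\succeq0$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|G^\top KG-\mathrm{tr}(K)I\|\le\tfrac14\mathrm{tr}(K)+C\|K\|(r+t).$$

*If $r=1$, the $L^4$ norm of $G^\top KG-\mathrm{tr}K$ is at most $C\|K\|_F$.*

*Proof.* If $\xi$ is standard Gaussian and $w=\sqrt D\xi/\|\xi\|$, then $w^\top Kw=\mathbb E[\xi^\top K\xi\mid w]$. By Jensen's inequality, the Gaussian bounds on moments and on the moment generating function hold in both cases. So, for a fixed unit vector $z$, with probability at least $1-2e^{-s}$,

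$$|z^\top G^\top KGz-\mathrm{tr}K|\le C\big(\sqrt{\mathrm{tr}(K)\|K\|s}+\|K\|s\big).$$

Take a union bound over a $1/4$-net of size $9^r$ and apply the AM–GM inequality. ∎

Take $K$ to be a projector and use rotation invariance. If $\Pi$ is a uniformly random projector of rank $k$ in $\mathbb R^D$, and $\mathcal E$ is a fixed subspace with $\dim\mathcal E+t\le k/C$, then with probability at least $1-e^{-t}$,

$$\|\Pi z\|^2\ge\frac k{2D}\|z\|^2\quad\text{for all }z\in\mathcal E.\tag5$$

**Lemma A.2** (Cai et al., 2022, Theorem 2.1). *Let $Z\in\mathbb R^{p_1\times p_2}$ have independent $\mathcal N(0,\sigma_{ij}^2)$ entries. Let $\sigma_C^2$, $\sigma_R^2$ and $\sigma_*^2$ be the largest column sum, row sum and entry of $(\sigma_{ij}^2)$, and let $\Lambda=\log\min\{p_1,p_2\}$. Then*

$$\mathbb E\|ZZ^\top-\mathbb EZZ^\top\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt\Lambda+\sigma_*^2\Lambda\big).$$

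**Lemma A.3.** *Let $R=C_0\gamma^{-1}\tau\log N$ and $\theta\ge\gamma$. Let $\mathcal J$ be a set of positions that meets every interval $I$ in $\theta|I|\pm1$ points, and let $G_j\sim\mathcal N(0,I_{r_0})$, $j\in\mathcal J$, be independent. With probability at least $1-C/N$, for every lower triangular $F$ with singular values in $[1/2,2]$,*

$$c\|s\|^2\le\theta^{-1}\sum_{j\in\mathcal J}\langle FG_j,s_j\rangle^2\le C\|s\|^2\qquad\text{for all }s\in\mathcal S_0 .$$

*Proof.* Coordinate $i$ of $F^\top s_j$ involves only coordinates $i'\ge i$, and $\ell_{i'}\le\ell_i$. Hence $F^\top$ maps $\mathcal S_0$ to itself, and we may take $F=I$.

For $i\le r_0$ we have $\gamma b_{\ell_i}\ge C_0\log N$. So $n_I=|I\cap\mathcal J|$ is within a factor $2$ of $\theta|I|$ for each block $I$ of level $\ell_i$. Index the rows of $Z$ by these pairs $(i,I)$, and put

$$Z_{(i,I),j}=(G_j)_i\,\mathbf 1_{j\in I}/\sqrt{n_I},\qquad j\in\mathcal J .$$

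The entries are independent, $\mathbb EZZ^\top=I$ and $\sigma_R=1$. By (3), $\sigma_*^2\le\sigma_C^2\le4/(C_0\log N)$. Lemma A.2 gives $\mathbb E\|ZZ^\top-I\|\le1/8$.

The extreme singular values of $Z$ are $\sigma_*$-Lipschitz in the underlying Gaussian variables. By Gaussian concentration, they lie in $[1/2,3/2]$ with probability at least $1-C/N$. Finally, let $s_{i,I}$ be the value of coordinate $i$ on $I$. Then $Z^\top$ maps $(\sqrt{n_I}\,s_{i,I})$ to $(\langle G_j,s_j\rangle)_j$, and $\sum n_Is_{i,I}^2$ is within a factor $2$ of $\theta\|s\|^2$. ∎

## B. Proof of Important Lemmas

### B.1. Proof of Lemma 4.1

In each block $I$, choose an index $t(I)$ that minimizes $\|g_j\|$. If $I$ has parent $J$, put $\Delta_I=g_{t(I)}-g_{t(J)}$. Then $\|\Delta_I\|\le2\|g_{t(I)}\|$. Summing over the blocks of level $\ell$ gives

$$b_\ell\sum_I\|\Delta_I\|^2\le8\|g\|^2.$$

Let $E_\ell=\sum_I\|\Delta_I\|^2_{M^{-1}}$. Both $t(I)$ and $t(J)$ lie in $J$, so (2) gives

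$$\|\Delta_I\|_{M^{-1}}^2\le\langle\Delta_I,x_{t(I)}-x_{t(J)}\rangle\le\eta\|a_J\|\,\|U_J^\top\Delta_I\| .$$

By Cauchy–Schwarz and (H1), $E_\ell\le C\eta\|a\|(\|g\|^2+RE_\ell)^{1/2}$. Therefore

$$E_\ell\le C\big(\eta\|a\|\|g\|+\eta^2R\|a\|^2\big).\tag6$$

By telescoping, $g$ is a constant path plus $\sum_{\ell\ge1}\sum_I\mathbf 1_I\Delta_I$. Split each $\Delta_I$ into its resolved and unresolved coordinates. This gives $g=s+\sum_\ell y^{(\ell)}$, with $s\in\mathcal S$, $y^{(\ell)}\in\mathcal Y_\ell$ and $[y^{(\ell)}]^2\le E_\ell$.

Since $\mathcal Us=a-\sum_\ell\mathcal Uy^{(\ell)}$, conditions (H2) and (H3) and the bound (6) give

$$\|g\|\le C\kappa\|a\|+C\sum_{\ell=1}^n\sqrt{RE_\ell}\le C\kappa\|a\|+Cn\sqrt{\eta R\|a\|\|g\|}+Cn\eta R\|a\| .$$

The middle term is at most $\frac12\|g\|+Cn^2\eta R\|a\|$. Rearranging proves the lemma. ∎

### B.2. Proof of Lemma 4.2

We apply Lemma A.1 at most $CN$ times, always with $t=2\log N$. By (3), $\dim\mathcal S_0+\log N\le2p/C_0$.

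**Condition (H1).** Put $K=(b_\ell I+RM^{-1})^{-1}$, so that $\mathrm{tr}K\le\tau/R$ and $\|K\|\le\min\{1/b_\ell,\tau/R\}$. Condition (H1) is equivalent to $\|U_I^\top KU_I\|\le C$.

For the basis vectors in $I$, Lemma A.1 bounds this norm by $C(\mathrm{tr}K+\|K\|(b_\ell+\log N))\le C$. The same holds for the whitened pool after padding $K$ with zeros.

For the probes, the matrix $\Xi=[\xi_j]$ satisfies $\|\Xi\|^2\le Cm$ by Lemma A.1. Condition on $\Xi$, and let $O$ be an orthonormal basis of the span of the $\xi_j$ with $j\in I$. Then $G=\sqrt m\,HO$ is standard Gaussian with at most $2\gamma b_\ell+1$ columns. The probes therefore contribute at most

$$C\gamma^{-1}\|G^\top KG\|\le C\gamma^{-1}\big(\mathrm{tr}K+\|K\|(\gamma b_\ell+\log N)\big)\le C .$$

Applied to singletons, (H1) gives $u_j^\top Mu_j\le C(L+R)\le CR$. For the whitened pool, Lemma A.1 with $K=M$ gives $u_j^\top Mu_j\le C\tau\log N\le C\gamma R$.

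**Condition (H2) for the two-scale pool.** Write $\mathcal U^b$ and $\mathcal U^p$ for the readings at the basis and probe positions.

By Gram–Schmidt, the first $r_0$ coordinates of the basis vectors can be written as $(d/N)^{-1/2}FG_j$. Here the $G_j$ are independent standard Gaussian vectors and $F$ is lower triangular. Its singular values lie in $[1/2,2]$ by Lemma A.1. Lemma A.3 gives $\|\mathcal U^bs\|\le C\|s\|$ on $\mathcal S_0$.

For the probes, condition on $H$ and rotate $\mathbb R^m$ so that the first $r_0$ rows of $H$ are $[F',0]$, with $F'$ lower triangular. Its singular values also lie in $[1/2,2]$. Split $\Xi$ into its first $r_0$ rows $\Xi_0$ and its remaining rows $\Xi_1$. Lemma A.3 gives $\|s\|\le C\|\mathcal U^ps\|$ on $\mathcal S_0$.

Let $\Pi$ project $\mathbb R^p$ onto the orthogonal complement of the row space of $\Xi_1$. It is uniformly distributed, has rank at least $p/2$, and is independent of the subspace $\mathcal U^p\mathcal S_0$. By (5), $\|z\|\le2\|\Pi z\|$ on that subspace.

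The probe readings of any constant path lie in the row space of $\Xi$, and those of the constant paths in $\mathcal S_0$ fill the row space of $\Xi_0$. So every $s\in\mathcal S$ can be written as $s=s'+e$, with $s'\in\mathcal S_0$, $e$ constant and $\Pi\mathcal U^pe=0$. Consequently,

$$\|s'\|\le C\|\Pi\mathcal U^ps'\|\le C\|\mathcal Us\|,\qquad \|e\|=\|\mathcal U^be\|\le\|\mathcal Us\|+C\|s'\| .$$

This proves (H2) for the Euclidean norm, and (H3) follows from (H1).

**Condition (H2) for the whitened pool.** Put $|z|_*=\|z\|+\gamma^{-1/2}\|Qz\|$. Gram–Schmidt and Lemma A.3 with $\theta=1$ give $\|s\|\le C\|\mathcal Us\|$ on $\mathcal S_0$.

Condition on the first $r_0$ rows of $U$, and let $\mathcal H$ be their orthogonal complement. The range of $Q$ is a uniformly random $p$-dimensional subspace of $\mathcal H$. By (5), $\|Qz\|^2\ge\frac\gamma2\|z\|^2$ on $\mathcal H\cap\mathcal U\mathcal S_0$.

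The readings of the constant paths in $\mathcal S_0$ fill $\mathcal H^\perp$. So every $s\in\mathcal S$ equals $s'+e$, with $s'\in\mathcal S_0$, $\mathcal Us'\in\mathcal H$ and $e$ constant. Since $Q\mathcal Ue=0$ and $\|\mathcal Ue\|=\|e\|$,

$$\|s\|\le\|\mathcal Us\|+C\|\mathcal Us'\|\le\|\mathcal Us\|+C\gamma^{-1/2}\|Q\mathcal Us\| .$$

**Condition (H3) for the whitened pool.** By (H1), it suffices to prove $\|Q\mathcal Uy\|^2\le C\gamma R[y]^2$ on $\mathcal Y_\ell$. We treat the two halves of the coordinates separately.

For $i>\lfloor d/2\rfloor$ we have $\lambda_i\le2\tau/d$. For vectors supported on these coordinates, $\|U_I^\top z\|^2\le N\|z\|^2\le4\tau\|z\|_{M^{-1}}^2$. This is enough, since $\tau\le\gamma R$.

On the first $\lfloor d/2\rfloor$ coordinates, consider the map $\mathcal A:(M^{-1/2}z_I)_I\mapsto\mathcal Uy$. It depends only on the first $\lfloor d/2\rfloor$ rows of $U$. We have $\|\mathcal A\|^2\le CR$ by (H1), and $\|\mathcal A\|_F^2\le\sum_ju_j^\top Mu_j=N\tau$. Given those rows, the range of $Q$ is uniform in a space of dimension at least $N/2$. Apply Lemma A.1 to the compression of $\mathcal A\mathcal A^\top$ to that space:

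$$\|Q\mathcal A\|^2\le\frac CN\big(N\tau+R(p+\log N)\big)\le C\gamma R .\qquad∎$$

### B.3. Proof of Lemma 4.5

Write $T=T(A_0)$ and $P=P(A_0)$. The diagonal entries of $B^\top A_0B$ are at most $1$, so

$$T+T^\top\succeq I.\tag7$$

Hence $P$ is invertible, and $P^{-1}$ has positive definite symmetric part. Since $QTa=0$, we have $Ta=B^\top g$ for some $g\in\mathbb C^d$. Thus $\delta=Pg$ and

$$\delta^*P^{-1}\delta=a^*Ta.\tag8$$

After multiplying $a$ by a phase, write $\delta=\alpha_1z_1+\mathrm i\alpha_2z_2$ with real $\alpha_1,\alpha_2$ and real orthonormal $z_1,z_2$. The quantity (8) is not real, so $\alpha_1\alpha_2\ne0$. The plane $\mathcal Z=\mathrm{span}(z_1,z_2)$ lies in $\ker A_0$.

Let $D$ be the compression of $P^{-1}$ to $\mathcal Z$, and put $\sigma=(D_{12}-D_{21})/2$. Then $\det D\ge\sigma^2$. Also $\mathrm{Re}\,a^*Ta\le\|a\|^2$, because $A_0Ba=0$. The imaginary and real parts of (8) give

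$$2|\alpha_1\alpha_2\sigma|=\iota,\qquad\alpha_1^2D_{11}+\alpha_2^2D_{22}\le\|a\|^2 .$$

It follows that

$$\sqrt{\det D^{-1}}\le\frac1{|\sigma|}\le\frac{\|\delta\|^2}\iota,\qquad \mathrm{tr}D^{-1}=\frac{\mathrm{tr}D}{\det D}\le\frac{\|a\|^2\|\delta\|^2}{(\alpha_1\alpha_2\sigma)^2}=\frac{4\|a\|^2\|\delta\|^2}{\iota^2}.$$

So $D^{-1}$ has an eigenvalue whose real part is at most the claimed bound. It remains to show that $\nu$ is at most the real part of each eigenvalue of $D^{-1}$.

For small $\epsilon,\mu>0$, put $A_\epsilon=A_0+\epsilon(I-\Pi_{\mathcal Z})$ and $A=A_\epsilon+\mu I$, where $\Pi_{\mathcal Z}$ projects onto $\mathcal Z$. Then $\mu I\preceq A\preceq M$. The sweep has eigenvalue $1-\mu\vartheta$ exactly when $\det(A-\mu\vartheta P(A)^{-1})=0$.

Divide the two rows belonging to $\mathcal Z$ by $\mu$ and let $\mu\to0$. The determinant converges, locally uniformly in $\vartheta$, to

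$$\det(I-\vartheta D_\epsilon)\,\det(A_\epsilon|_{\mathcal Z^\perp}),$$

where $D_\epsilon$ is the compression of $P(A_\epsilon)^{-1}$ to $\mathcal Z$. The second factor is positive. By Hurwitz's theorem and $|1-\mu\vartheta|\ge1-\mu\,\mathrm{Re}\,\vartheta$, the speed $\nu$ is at most the real part of each eigenvalue of $D_\epsilon^{-1}$. Now let $\epsilon\to0$. ∎

### B.4. Proof of Lemma 4.6

The first claim follows from $1+\zeta+\zeta^2=0$. For the second, expand

$$a^*T(A_0)a=\sum\bar\zeta^{\,t}\zeta^{t'}\,a_{w,t}^\top T(A_0)\,a_{w',t'} .$$

Terms with $(w,t)=(w',t')$ are real. Otherwise, $a_{w,t}^\top T(A_0)a_{w',t'}$ equals $\lambda z_w^\top z_{w'}$ if $(w,t)$ comes later than $(w',t')$, and $0$ if it comes earlier. For $w\ne w'$, the sum over $t,t'$ vanishes. For $w=w'$, the remaining terms add up to $\lambda\|z_w\|^2(2\bar\zeta+\bar\zeta^2)$, whose imaginary part is $-\frac{\sqrt3}2\lambda\|z_w\|^2$. ∎

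## C. Proof of Main Theorems

### C.1. Proof of Theorem 4.3

Every isotropic pool is $(NL,1)$-good. Indeed, $\|U_I^\top z\|^2\le NL\|z\|^2_{M^{-1}}$, no coordinate is resolved, and $\|\mathcal Us\|=\|s\|$ for constant paths. It also satisfies $u_j^\top Mu_j\le NL$. Lemma 4.2 covers rows (b) and (c).

In each row, $\eta u_j^\top Mu_j\le1$, $\eta R\log^2N\le C\kappa$ and $\kappa^2/\eta\le C\Theta$. Smoothness gives $f(x_{j+1})\le f(x_j)-\frac\eta2a_j^2$. By Lemma 4.1,

$$f(x_0)-f(x_N)\ge\frac\eta2\|a\|^2\ge\frac c\Theta\sum_{j<N}\|\nabla f(x_j)\|^2\ge\frac{2c\mu N}\Theta\big(f(x_N)-f^*\big).$$

The last step uses strong convexity and $f(x_j)\ge f(x_N)$. ∎

### C.2. Proof of Theorem 4.7

If $p>d/(C_1\log d)$, then (4) suffices. Assume otherwise. Choose $r$ to maximize $r\lambda_r$, so that $r\lambda_r\ge\tau/(1+\log d)$. Fix $d$ columns of $B$ that form a basis, kept in their original order.

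**Case 1: $r\le C_1p\log d$.** Put $r'=\min\{r,p\}$ and $\lambda=\lambda_r/2$. Let $V$ contain the top $r'$ eigenvectors of $M$, and put $A_0=\lambda VV^\top\preceq M/2$.

Set $q=\lceil5p/r'\rceil$. Cut $3q$ consecutive groups of $m=\lfloor d/(3q)\rfloor$ vectors from the basis, and let $\Pi_{w,t}$ project onto the span of group $(w,t)$. We have $m\ge dr'/(36p)\ge(C_1/36)r'\log d$. By Lemma A.1, with probability at least $1-1/d$,

$$W_{w,t}:=V^\top\Pi_{w,t}V\succeq\frac m{2d}I\quad\text{for all }w,t .$$

Given $z=(z_w)\in\mathbb R^{qr'}$, define $a_{w,t}$, supported on its group, by $Ba_{w,t}=\Pi_{w,t}VW_{w,t}^{-1}z_w$. Then $V^\top Ba_{w,t}=z_w$ and $\|Ba_{w,t}\|^2\le2(d/m)\|z_w\|^2$. Form $a$ as in Lemma 4.6, and put $\delta=Ba$.

The nonnegative quadratic form $z\mapsto\|\delta\|^2$ has diagonal entries at most $18d/m$. At least half of its eigenvalues are therefore at most $36d/m$. Their eigenvectors span a space of dimension at least $qr'/2>2p$. The condition $QT(A_0)a=0$ consists of $2p$ real linear equations, so it has a solution $z\ne0$ in that space. For this solution,

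$$\|\delta\|^2/\iota\le Cd/(m\lambda)\le Cp/(r'\lambda_r).\tag9$$

Since $r'\ge r/(C_1\log d)$, Lemma 4.5 gives $\nu\le Cp\log^2d/\tau$.

**Case 2: $r>C_1p\log d$.** We tilt the top eigenvector until the constraints hold. The argument is an elementary weak form of the waist inequality of Gromov (2003). For an absolute constant $C_2$ fixed below, put

$$\epsilon=C_2\sqrt{p\log d/r},\qquad\lambda=\tfrac18\min\{L,\lambda_r/\epsilon^2\}.$$

Cut three consecutive groups of $\lfloor d/3\rfloor$ vectors from the basis, and let $\Pi_0,\Pi_1,\Pi_2$ project onto their spans. For a unit vector $y$, define $a_t(y)$, supported on group $t$, by

$$Ba_t(y)=\frac{\Pi_ty}{\max\{\|\Pi_ty\|^2,1/16\}} .$$

Put $a(y)=\sum_t\zeta^ta_t(y)$ and $\Psi(y)=Q\,T(\lambda yy^\top)\,a(y)$. The map $\Psi$ is continuous and odd, and its values lie in a space of real dimension $2p$. By the Borsuk–Ulam theorem, it has a zero on the unit sphere of every $(2p+1)$-dimensional subspace.

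Condition on the span $\mathcal E$ of the top $r$ eigenvectors. The top eigenvector $v$ is uniform on the unit sphere of $\mathcal E$. Let $X$ be its distance to the zeros of $\Psi$ on that sphere. We may sample $v$ by first drawing a uniform $(2p+1)$-dimensional subspace of $\mathcal E$ and then a uniform unit vector in it. A cap of radius $1/d$ in $S^{2p}$ has measure at least $(3d)^{-(2p+1)}$, so

$$\mathbb P(X\le1/d)\ge(3d)^{-(2p+1)} .$$

The function $X$ is $1$-Lipschitz. By concentration on the sphere, it deviates from its median by $s$ or more with probability at most $2e^{-crs^2}$. The median is therefore at most $C\sqrt{p\log d/r}$. For a suitable $C_2$, which depends on neither $\lambda$ nor $C_1$, we get $X\le\epsilon$ with probability at least $0.9$.

Take $C_1$ large enough that $\epsilon\le0.1$. By Lemma A.1, with probability at least $0.9$ we also have $\|\Pi_tv\|\ge0.4$ for all $t$. On both events, there is a unit vector $y\in\mathcal E$ with $\Psi(y)=0$, $\|y-v\|\le\epsilon$ and $\|\Pi_ty\|\ge1/4$. It satisfies

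$$y^\top M^{-1}y\le2/L+2\epsilon^2/\lambda_r\le1/(2\lambda),$$

so $A_0=\lambda yy^\top\preceq M/2$. Moreover, $y^\top Ba_t(y)=1$ and $\|Ba(y)\|\le12$. Lemma 4.6 gives $\iota=\sqrt3\lambda/2$. By Lemma 4.5,

$$\nu\le C/\lambda\le C\max\{1/L,\ p\log^2d/\tau\}.\qquad∎$$

### C.3. Proof of Theorem 4.8

Write $B=\sqrt\beta\,\Phi$, where $\beta=\eta N$ and $\Phi\Phi^\top=I$. The columns $\phi_j$ of $\Phi$ have *masses* $\|\phi_j\|^2\le1$, which sum to $d$. For any real $m\ge1$, a greedy cut gives $\lfloor d/(2m)\rfloor$ adjacent intervals, each of mass in $[m,m+1]$.

Put $\lambda=\lambda_r/2$, $k=\beta\lambda$, $r'=\min\{r,p\}$ and $k_0=\epsilon\sqrt{dp}/r'$, where $\epsilon$ is a small absolute constant. We prove

$$\lambda\nu\le C\max\{1,\ p^{3/2}/(r'\sqrt d)\}.\tag{10}$$

This implies the theorem, because the maximum equals $1$ when $r'=p$. If $k\le12$, then (10) follows from (4). So assume $k>12$.

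Both remaining cases use the same test vectors. Let $V$ contain at most $r$ leading eigenvectors of $M$, and put $A_0=\lambda VV^\top$ and $\omega_j=\sqrt d\,V^\top\phi_j$. Then

$$T:=T(A_0)=I+(k/d)\mathcal L,\qquad \mathcal L_{ji}=\omega_j^\top\omega_i\mathbf 1_{i<j}.$$

For an interval $J=J_{w,t}$ of the cut, put $W_J=\sum_{j\in J}\omega_j\omega_j^\top$, and let $a_{w,t}$ have entries $\omega_j^\top W_J^{-1}z_w$ on $J$. Then $V^\top Ba_{w,t}=\sqrt{\beta/d}\,z_w$. If every $W_J\succeq(m/2)I$, then $\|a\|^2\le6\|z\|^2/m$, and Lemma 4.6 gives

$$A_0Ba=0,\qquad|\mathrm{Im}\,a^*Ta|\ge h\|a\|^2/7,\qquad h:=km/d.\tag{11}$$

Since $\|Ba\|^2\le\beta\|a\|^2$, Lemma 4.5 gives $\lambda\nu\le Ck/h^2$ whenever a nonzero vector satisfies $QTa=0$ and (11), with any absolute constant in place of $7$.

**Case 1: $k\ge k_0$.** Use $r'$ eigenvectors, $q=\lceil3p/r'\rceil$ and $m=d/(6q)$. By Lemma A.1, all $3q$ matrices $W_J$ are at least $(m/2)I$ with probability at least $1-1/d$. Since $qr'>2p$, some $z\ne0$ solves $QTa=0$. Thus $\lambda\nu\le Cp^2/(r'^2k)$, which gives (10).

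**Case 2: $12<k<k_0$.** Use one eigenvector, $q=1$ and $z=1$. Set

$$h=\min\{k/12,\ \epsilon\sqrt{d/p}\},\qquad m=hd/k .$$

Since $k\le\epsilon\sqrt{dp}$ and $d$ is large,

$$h\ge1,\qquad1/\epsilon\le m\le d/12,\qquad h^2(p/d+1/m)\le2\epsilon^2.\tag{12}$$

The cut contains at least $d/(12m)$ disjoint triples of adjacent intervals. As $\mathrm{tr}\,Q=p$, one triple $J_0,J_1,J_2$ has $\sum_jQ_{jj}\le12pm/d$ over its union. This choice does not depend on the eigenvector. By Lemma A.1 and Chebyshev's inequality, the three scalars $W_t=W_{J_t}$ lie in $[m/2,2m]$ with probability at least $0.9$. On this event, $\|a\|^2=\sum_t1/W_t\ge3/(2m)$.

For $j\in J_t$, put $S_j=\sum_{i\in J_t,\,i<j}\omega_i^2$. Then

$$(\mathcal La)_j=\omega_j\Big(\sum_{t'<t}\zeta^{t'}+\zeta^tS_j/W_t\Big),$$

and $\mathcal La$ vanishes outside the triple. The partial sums of $\omega_ia_i$ trace a unit equilateral triangle with a vertex at $0$, so they have modulus at most $1$. Since their total is $0$, we also have $(\mathcal L^\top a)_j=-\omega_j\sum_{i\le j}\omega_ia_i$. Hence $\|\mathcal L^\top a\|^2\le6m$, and $\|T^\top a\|\le3h\|a\|$.

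Let a superscript $(t)$ denote restriction to $J_t$, and let $S\omega$ be the entrywise product. Put

$$Y=\sum_t\big(\|Q\omega^{(t)}\|+\|Q(S\omega)^{(t)}\|/m\big).$$

Then $\|Qa\|\le2Y/m$ and $\|Q\mathcal La\|\le2Y$, so $\|QTa\|\le4hY/m$.

To bound $Y$, note that $\mathbb E\,\omega\omega^\top\preceq I$. So $\mathbb E\|Q(\psi\omega)\|^2\le\sum_j\psi_j^2Q_{jj}$ for every deterministic vector $\psi$. Apply this on $J_t$ with $\psi_j=1$ and with $\psi_j=\mathbb ES_j/m\le2$. For the fluctuations, the $L^4$ bound of Lemma A.1 gives

$$\mathbb E\sum_j\omega_j^2(S_j-\mathbb ES_j)^2\le Cm\sum_j\|\phi_j\|^2\le Cm^2,$$

where the sums run over the triple. Thus $\mathbb EY^2\le C(pm/d+1)$. By Markov's inequality and (12), outside a further event of probability $0.1$ we have $\|QTa\|\le C\epsilon\|a\|$, with $C$ independent of $\epsilon$.

By (7), there is a vector $e$ in the complexified range of $Q$ with $QTe=QTa$ and $\|e\|\le2\|QTa\|$. Put $a'=a-e$. Then $QTa'=0$ and $Ba'=Ba$. Since $e^*Ta'=0$,

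$$|a'^*Ta'-a^*Ta|=|a^*Te|\le C\epsilon h\|a\|^2 .$$

For small $\epsilon$, the vector $a'$ is nonzero and satisfies (11) with $20$ in place of $7$. Hence $\lambda\nu\le Ck/h^2\le C\max\{1,kp/d\}$. As $k<k_0$, this gives (10). ∎

## D. Proof of Main Corollaries

### D.1. Proof of Corollary 4.4

Theorem 4.3 holds for every starting point, so it applies to every sweep. Since $\Theta\ge\mu N$, it suffices to use $O((\Theta/\mu)\log(1/\varepsilon))$ sketches.

For the first claim, take the better of rows (a) and (b). For the second, take the better of rows (a) and (c). If $p<C_0\log N$, row (a) alone suffices, because then $NL\log^2N\le C_0\gamma^{-1}\tau\log^3N$. ∎

### D.2. Proof of Corollary 4.9

Suppose that $\nu\le\nu_0$ with $\nu_0>0$. For all small $\mu$, some quadratic in $\mathcal F(M,\mu)$ has a sweep of spectral radius at least $1-2\nu_0\mu$. The $A$-operator norm of $K$ sweeps is at least the $K$-th power of that radius. So for each $K$ there is an $x_0\ne0$ with

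$$f(x_{KN})\ge(1-2\nu_0\mu)^{2K}f(x_0).$$

The function values are nonincreasing, so $\Omega(\frac N{\nu_0\mu}\log\frac1\varepsilon)$ sketches are necessary.

Theorem 4.7 gives $N/\nu_0\ge c\Gamma_1/\log^2d$. In the isotropic case, Theorem 4.8 gives $N/\nu_0\ge c\Gamma_{3/2}$ when $p\le d/(C_1\log d)$. For larger $p$, (4) gives $N/\nu_0\ge\tau/2\ge c\Gamma_{3/2}/\log^{3/2}d$. ∎

### D.3. Proof of Proposition 4.11

The construction leading to (9) did not use the maximality of $r\lambda_r$. Take $A_0$, $\delta$ and $\iota$ from it, with $r'=r$. The Hessian of $f$ is $A=A_0+\mu I$. Put $x=A^{-1}P(A)^{-1}\delta$, so that one sweep maps $x$ to $x-\delta$.

As $\mu\to0$, the vector $\mu x$ converges to the projection of $P(A_0)^{-1}\delta$ onto $\ker A_0$. By (8) and $A_0\delta=0$, this limit has norm at least $\iota/\|\delta\|$. For small $\mu$, therefore,

$$\frac{\|\delta\|_A}{\|x\|_A}\le\frac{\|\delta\|}{\|x\|}\le\frac{2\mu\|\delta\|^2}\iota\le\frac{Cp\mu}{r\lambda_r}.$$

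A sweep is nonexpansive in $\|\cdot\|_A$, so $K$ sweeps move $x$ by at most $K\|\delta\|_A$. Their operator norm thus stays at least $1/2$ while $K\le c\,r\lambda_r/(p\mu)$. The real and complex operator norms coincide, and the function values are nonincreasing. This proves the claim. ∎
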